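# Minimax Interpolation with a Free Choice of Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Golubev and Krymova computed the minimax error $\frac L2(h/\pi)^{2m}$ of interpolation from a randomly shifted grid with step $h$. We allow the points to be chosen sequentially and at random, with the same budget. For $m=1$ on an interval, we prove that the constant $1/2$ remains exact over all designs with spacings at least $h/2$, and that no design whatever achieves less than $0.475$. For every dimension and every integer $m\ge1$, we prove that the asymptotic minimax constant for point values is strictly larger than the one for randomized linear measurements. Whether $1/2$ is exact for $m=1$ without the spacing condition is left open.

## 1. Introduction

Suppose that a real function $f$ on the cube $Q=[0,T]^d$ is to be recovered from
$$Y_k=f(X_k),\qquad k=1,\dots,n,\qquad n=(T/h)^d,$$
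where $T/h$ is an integer. A *method* chooses the points $X_k\in Q$ one after another, using the earlier observations and any randomness independent of $f$. It then returns a measurable estimate $\tilde f$, whose risk is
$$\rho(f,\tilde f)=T^{-d}\,\mathbf E\int_Q\big(f(x)-\tilde f(x)\big)^2dx .$$
The problem is to minimize the largest risk over a smoothness class by choosing both the points and the estimate.

Golubev and Krymova [1] solved this problem for $d=1$ and one design, the grid $X_k=kh+U$ with $U$ uniform on $[0,h]$. If the mean square of $f^{(m)}$ is at most $L$, the minimax risk tends to
$$\frac L2\Big(\frac h\pi\Big)^{2m}\tag{1}$$
as $T\to\infty$. This is a noiseless counterpart of Pinsker's theorem [2]. Zaytsev and Burnaev [3] treated rectangular grids for $m=1$.

Formula (1) does not say whether the design is the right one. Randomly chosen linear measurements replace $1/2$ by $(2m/(2m+1))^{2m}$, which decreases from $4/9$ to $1/e$; see Mathé [4] and Novak [5]. Point values are known to match linear measurements in order of magnitude [6, 7]. For deterministic methods on an interval they even match the constant [8]. Two questions arise: can another design improve (1), and can any design reach the constant of linear measurements?

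We obtain the following answers.

- Let $d=m=1$. No method with spacings at least $h/2$ improves (1), and neither does any linear method with nonnegative weights (Theorem 1).
- Let $d=m=1$. Asymptotically, no method at all improves (1) by more than $5\%$ (Theorems 2 and 4).
- For all $d$ and all integers $m\ge1$, no method based on point values reaches the constant of linear measurements (Theorems 3 and 4).

We have not closed the $5\%$ gap, and for $(d,m)\ne(1,1)$ we do not determine the optimal constant.

## 2. Kriging with an Arbitrary Design

Let $f$ be a centered stationary Gaussian field with covariance $R(x)=\int F(\omega)e^{2\pi i\omega\cdot x}d\omega$. In this section $F$ is bounded and has bounded support.

Conditioning on one observation at a time shows that the conditional covariance of $f$, given the data, is the same as if the realized points had been fixed in advance [9]. It therefore suffices to bound from below the kriging error $\rho(F,X)$ of every admissible fixed design $X$. Repeated points can be dropped.

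Put $e_x(\omega)=e^{2\pi i\omega\cdot x}$, and let $K(x,X_k)$ be the kriging weights. Then
$$\rho(F,X)=T^{-d}\int_Q\int F(\omega)|r_x(\omega)|^2\,d\omega\,dx,\qquad r_x=e_x-\sum_kK(x,X_k)e_{X_k}.$$

Split the frequencies into cosets $\Gamma=\gamma+T^{-1}\mathbb Z^d$, where $\gamma\in[0,1/T)^d$. On each coset, regard functions of $\omega$ as vectors indexed by the finite set $\Gamma\cap\{F>0\}$, and regard $F$ as a diagonal matrix. Let $\mathcal V$ be the span of the vectors $e_{X_k}$. Denote by $p_F(\omega)$ the diagonal entry at $\omega$ of the orthogonal projection onto $F^{1/2}\mathcal V$. Clearly
$$0\le p_F\le1,\qquad \int p_F(\omega)\,d\omega\le n/T^d .$$

**Lemma 1.** *We have*
$$\rho(F,X)\ge\int F(1-p_F)\,d\omega.\tag{2}$$
*If $B=B(\gamma)$ is a measurable family of Hermitian matrices with $B\mathcal V=\{0\}$, then also*
$$\rho(F,X)\ge\int\big[\,2\operatorname{tr}B-\operatorname{tr}(F^{-1}B^2)\big]\,d\gamma.\tag{3}$$

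*Proof.* On each coset, $T^{-d}\int_Qe_xe_x^*\,dx=I$.

The norm $\|F^{1/2}r_x\|$ is at least the distance from $F^{1/2}e_x$ to $F^{1/2}\mathcal V$. Squaring, averaging in $x$ and integrating in $\gamma$ gives (2).

Since $Br_x=Be_x$, completing the square gives
$$\|F^{1/2}r_x\|^2\ge2\langle e_x,Be_x\rangle-\|F^{-1/2}Be_x\|^2 .$$
The same averaging yields (3). ∎

## 3. Minimax Interpolation

Let $\mathcal F_m(L)$ be the class of centered stationary Gaussian fields with continuous paths whose spectral densities satisfy
$$\int|2\pi\omega|^{2m}F(\omega)\,d\omega\le L .$$
In this section $d=m=1$. We call a set of points *separated* if all its spacings are at least $h/2$.

**Theorem 1.** *Suppose that the design of a method always becomes separated after at most $qn$ points are deleted. Then*
$$\sup_{f\in\mathcal F_1(L)}\rho(f,\tilde f)\ge(1-q)\,\frac L2\Big(\frac h\pi\Big)^2 .$$
*The bound with $q=0$ also holds, without any spacing condition, if $\tilde f(x)=\sum_kK_k(x)Y_k$ with $K_k\ge0$, where the points and weights are independent of $f$.*

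**Theorem 2.** *If $T/h$ is a multiple of $3$, then every method satisfies*
$$\sup_{f\in\mathcal F_1(L)}\rho(f,\tilde f)\ge0.95\cdot\frac L2\Big(\frac h\pi\Big)^2 .$$

By scaling we take $h=1$, so that $n=T$. Both proofs use the triangular spectral density
$$w(\omega)=(1-|\omega|)_+,\qquad R(t)=\Big(\frac{\sin\pi t}{\pi t}\Big)^2 .$$
Since $\int(2\pi\omega)^2w\,d\omega=2\pi^2/3$, the value $L/(2\pi^2)$ corresponds to $\rho(w,X)=1/3$.

### Separated designs

Define
$$D(t)=\int|\omega|w(\omega)e^{2\pi i\omega t}d\omega=\frac{\cos y\,(\sin y-y\cos y)}{y^3},\qquad y=\pi|t| .$$
Then $D(0)=1/3$ and $R*R=R-D$. Let $\mathbf R$ and $\mathbf D$ be the positive definite matrices with entries $R(X_j-X_k)$ and $D(X_j-X_k)$.

**Lemma 2.** *For any $n$ points with spacings at least $1/2$, we have $\operatorname{tr}(\mathbf R^{-1}\mathbf D)\ge n/3$.*

*Proof.* Write $\mathbf R=I+E$, so that
$$\mathbf R^{-1}=I-E+E\mathbf R^{-1}E .$$
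The row sums of $\mathbf R$ are at most $1+2\sum_{i\ge1}4/(\pi i)^2=7/3$. Hence $\mathbf R^{-1}\succeq\frac37I$, and
$$\operatorname{tr}(\mathbf R^{-1}\mathbf D)-\frac n3\ge\frac37\operatorname{tr}(E\mathbf DE)-\operatorname{tr}(E\mathbf D).$$

Fix $j$, put $t_k=X_k-X_j$, and let $v$ be the $j$th column of $E$. Thus $v_j=0$ and $v_k=R(t_k)\ge0$ for $k\neq j$. It suffices to prove
$$\sum_kv_kD(t_k)\le\tfrac37\,v^\top\mathbf Dv.\tag{4}$$

*The left side of (4).* Call $k\ne j$ *bad* if $D(t_k)>0$, that is, if $\tan y_k>y_k$, where $y_k=\pi|t_k|$. We may assume that bad indices exist.

The first root of $\tan y=y$ beyond $\pi/2$ is $4.493\ldots>1.43\pi$. The later roots are closer to the poles of the tangent. So a bad $|t_k|$ lies in $(l+0.43,\,l+0.5)$ for some integer $l\ge1$. Consequently, bad points on the same side of $X_j$ are at least $0.93$ apart, and
$$Z=\max_{k\text{ bad}}y_k^{-2}<1/20 .$$

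Completing the square gives $D(t)\le\sin^2y/(4y^4)$, so $v_kD(t_k)\le y_k^{-6}/4$. Summing over the bad points on both sides,
$$\sum_kv_kD(t_k)\le\frac12\Big(Z^3+\frac1{0.93\pi}\int_{Z^{-1/2}}^\infty y^{-6}dy\Big)\le0.147\,Z^{5/2}.\tag{5}$$

*The right side of (4).* Let $M=\max_kv_k$, attained at $t_k=t_*$. For bad $k$, the inequality $\tan y_k>y_k$ gives $v_k>1/(1+y_k^2)$. Hence $M\ge Z/1.05$. By separation,
$$\sum_kv_k\le2\int_0^\infty\min\Big(M,\frac4{\pi^2s^2}\Big)ds=\frac{8\sqrt M}{\pi}.$$

Put $\hat v(\omega)=\sum_kv_ke^{2\pi i\omega(t_k-t_*)}$ and $\tau=\sqrt M/25\le0.04$. Since $0\le R\le1$,
$$\int\big[w(\omega)-w(\omega/\tau)\big]\hat v(\omega)\,d\omega\ge M-\tau\sum_kv_k\ge0.898\,M .$$
On the other hand,
$$\int_{-1}^1\frac{[w(\omega)-w(\omega/\tau)]^2}{|\omega|w(\omega)}\,d\omega
=2\int_0^\tau\frac{\omega(1/\tau-1)^2}{1-\omega}\,d\omega+2\int_\tau^1\frac{1-\omega}\omega\,d\omega .$$
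This is at most $2\log(1/\tau)-(1-\tau)\le\log(240/M)$.

Now $v^\top\mathbf Dv=\int|\omega|w|\hat v|^2d\omega$. The Cauchy–Schwarz inequality and monotonicity in $M$ therefore give
$$v^\top\mathbf Dv\ge\frac{0.8\,M^2}{\log(240/M)}\ge\frac{0.72\,Z^2}{\log(252/Z)}.\tag{6}$$

On $(0,1/20]$ the function $\sqrt Z\log(252/Z)$ is increasing and less than $1.91$. Since $0.147\cdot1.91<\frac37\cdot0.72$, the bounds (5) and (6) imply (4). ∎

*Proof of Theorem 1.* Put $\mathbf r_x=(R(x-X_k))_k$. The kriging variance at $x$ is $1-\mathbf r_x^\top\mathbf R^{-1}\mathbf r_x$. Extending the integral of the second term to the whole line gives
$$\rho(w,X)\ge1-\frac{S(X)}T,\qquad S(X)=\operatorname{tr}\big(\mathbf R^{-1}(\mathbf R-\mathbf D)\big).$$

By Lemma 2, a separated design with $n_0$ points has $S\le2n_0/3$. Moreover, $S(X)$ is the trace of multiplication by $w$, compressed to the span of the $e_{X_k}$ in $L_2(w\,d\omega)$. Since $w\le1$, adding a point increases $S$ by at most $1$. Hence $S(X)\le(2+q)n/3$, and $\rho(w,X)\ge(1-q)/3$.

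For nonnegative weights, use $R\ge0$. The mean square error at $x$ is at least
$$1-\sum_k\big[2K_k(x)R(x-X_k)-K_k^2(x)\big]\ge1-\sum_kR^2(x-X_k).$$
It remains to average over $[0,T]$ and to note that $\int R^2=2/3$. ∎

### Arbitrary designs

When points cluster, $\mathbf R$ is nearly singular and the preceding argument fails. The next matrix inequality does not depend on conditioning. For $j=-2,\dots,2$, put
$$(a_j)=\tfrac13(1,2,3,2,1),\qquad(b_j)=(0,1,3,1,0).$$

**Lemma 3.** *Let $G$ be a positive definite $n\times n$ matrix, let $U$ be unitary, and put $G_j=U^jGU^{-j}$ and $A=\sum_ja_jG_j$. Then*
$$\sigma:=\sum_jb_j\operatorname{tr}(A^{-1}G_j)\le\frac{5n}3 .$$

*Proof.* Put $\Phi_j=U^jG^{1/2}$ and $K_{ij}=\Phi_i^*A^{-1}\Phi_j$. Throughout this proof, $|\cdot|$ is the Hilbert–Schmidt norm. Since $\sum_ja_j|K_{ij}|^2=\operatorname{tr}K_{ii}$ and $K_{ji}=K_{ij}^*$,
$$\sigma=\sum_ib_i\operatorname{tr}K_{ii}=\sum_{i,j}\frac{b_ia_j+b_ja_i}2\,|K_{ij}|^2.\tag{7}$$

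Take finitely many weights $u_i>0$ and finitely supported real signed measures $\mu_i$ on $\mathbb Z$. Define
$$P_{ij}=\Phi_i^*\Big(\sum_lu_lG_l\Big)^{-1}\Phi_j,\qquad
B_{ij}=\sum_s\frac{\mu_i(s)+\mu_j(s)}2K_{i+s,j+s}.$$
Direct multiplication shows that
$$\sum_{i,j}u_iu_j|P_{ij}|^2=n,\qquad\sum_ju_jK_{i+s,j+s}P_{ji}=K_{i+s,i+s}.$$
Using the second identity and its adjoint to expand $\sum u_iu_j|P_{ij}-B_{ij}|^2\ge0$, we obtain
$$n\ge2\sum_iu_i\operatorname{tr}B_{ii}-\sum_{i,j}u_iu_j|B_{ij}|^2.\tag{8}$$

We use (8) with two choices. Here $\delta_s$ is the unit mass at $s$.

1. Take $(u_{-1},u_0,u_1)=(1,1,1)$ and
$$\mu_{-1}=\tfrac32\delta_1-\tfrac12\delta_0,\quad\mu_0=\tfrac12\delta_{-1}+\tfrac12\delta_1,\quad\mu_1=\tfrac32\delta_{-1}-\tfrac12\delta_0 .$$
2. Take $(u_{-1},u_0,u_1,u_2)=(\frac12,1,1,\frac12)$ and
$$\mu_{-1}=\delta_0,\quad\mu_0=\tfrac34\delta_0+\tfrac14\delta_{-1},\quad\mu_1=\tfrac14\delta_0+\tfrac34\delta_{-1},\quad\mu_2=\delta_{-1}.$$

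Add the two resulting inequalities with coefficients $1/3$ and $4/3$. The trace terms add up to $2\sigma$. Thus $5n/3\ge2\sigma-C$, where $C$ is the combined sum of squares, and it remains to show that $C\le\sigma$.

We compare $C$ with the last sum in (7) on each diagonal $j-i=l$. By Hermitian symmetry it suffices to take $l\ge0$. Write $x_i=K_{i,i+l}$. The left side of each identity below is the contribution to $\sigma$ minus the contribution to $C$.

For $l=0$:
$$\begin{aligned}
&3|x_0|^2+\tfrac23\sum_\pm|x_{\pm1}|^2-\tfrac1{12}|x_1+x_{-1}|^2\\
&\quad-\tfrac1{12}\sum_\pm\big(|3x_0-x_{\pm1}|^2+|3x_0+x_{\pm1}|^2+4|x_{\pm1}|^2\big)=\tfrac1{12}|x_1-x_{-1}|^2 .
\end{aligned}$$

For $l=1$:
$$\begin{aligned}
&\tfrac32(|x_{-1}|^2+|x_0|^2)+\tfrac16(|x_{-2}|^2+|x_1|^2)-\tfrac13|x_{-1}+x_0|^2\\
&\quad-\tfrac1{48}\big(|4x_{-1}+x_1-x_0|^2+|4x_0+x_{-2}-x_{-1}|^2\big)\\
&\quad-\tfrac1{96}\big(|7x_0+x_1|^2+|7x_{-1}+x_{-2}|^2\big)\\
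&=\tfrac16|x_0-x_{-1}|^2+\tfrac1{12}\big(|x_1-x_{-1}|^2+|x_0-x_{-2}|^2\big)\\
&\quad+\tfrac5{96}\big(|x_1-x_0|^2+|x_{-1}-x_{-2}|^2\big).
\end{aligned}$$

For $l=2$:
$$\begin{aligned}
&\tfrac12(|x_{-2}|^2+|x_0|^2)+\tfrac23|x_{-1}|^2-\tfrac1{48}|3x_{-2}+3x_0-2x_{-1}|^2\\
&\quad-\tfrac1{96}\big(|3x_{-2}+5x_{-1}|^2+|3x_0+5x_{-1}|^2\big)\\
&=\tfrac3{16}|x_0-x_{-2}|^2+\tfrac1{32}\big(|x_0-x_{-1}|^2+|x_{-1}-x_{-2}|^2\big).
\end{aligned}$$

For $l=3$:
$$\tfrac16(|x_{-2}|^2+|x_{-1}|^2)-\tfrac1{12}|x_{-2}+x_{-1}|^2=\tfrac1{12}|x_{-1}-x_{-2}|^2 .$$

For $l=4$ both contributions vanish. All right sides are nonnegative, so $C\le\sigma$. ∎

*Proof of Theorem 2.* Let $w_j(\omega)=w(3\omega-j)$, so that $w=\sum_ja_jw_j$. Let $\mathbf e(\omega)$ be the column vector $(e^{2\pi i\omega X_k})_k$. Since $3$ divides $T$, every coset $\Gamma$ is invariant under the shift by $1/3$. Lemma 3 therefore applies to
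$$G_j=\sum_{\omega\in\Gamma}w_j(\omega)\mathbf e(\omega)\mathbf e(\omega)^*+\varepsilon I,\qquad U=\operatorname{diag}(e^{2\pi iX_k/3}).$$
As $\varepsilon\downarrow0$, the quantity $w(\omega)\mathbf e(\omega)^*A^{-1}\mathbf e(\omega)$ tends to $p_w(\omega)$. Integrating over the cosets, we get
$$\int_{-1}^1\frac{\sum_jb_jw_j}{w}\,p_w\,d\omega\le\frac53.\tag{9}$$

The piecewise linear interpolant of $w^2$ at the points $j/3$ is $\frac13w+\frac29\sum_jb_jw_j$. It exceeds $w^2$ by $w\beta$, where $\beta$ is even and
$$\beta(\omega)=\frac{(\omega-j/3)\,((j+1)/3-\omega)}{1-\omega}\quad\text{on }[j/3,(j+1)/3),\qquad j=0,1,2 .$$
Thus, on $(-1,1)$,
$$w=\frac8{27}+\frac29\,\frac{\sum_jb_jw_j}w+\Big(\frac1{27}-\beta\Big).$$
Multiply by $p_w$ and integrate. Using (9), $\int p_w\le1$ and $0\le p_w\le1$, we find
$$\int wp_w\,d\omega\le\frac23+2\int_0^1\Big(\frac1{27}-\beta\Big)_+d\omega .$$

We bound the last integral on the three subintervals.

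- On $[0,1/3]$ we have $\beta\le1/27$, and Jensen's inequality gives $\int\beta\ge\frac1{162}\cdot\frac65$. The contribution is at most $\frac1{81}-\frac1{135}<0.00494$.
- On $[1/3,2/3]$ the function $\beta$ is concave, and $\beta<1/27$ on two end intervals of total length $\frac13-\frac{\sqrt{28}}{27}$. The contribution is at most this length divided by $54$, which is less than $0.00255$.
- On $[2/3,1)$ we have $\beta=\omega-2/3$. The contribution is $1/1458<0.00069$.

The total is less than $1/120$. Hence (2) gives $\rho(w,X)\ge\frac13-\frac1{60}=0.95\cdot\frac13$. ∎

## 4. Minimax Efficiency of Point Values

Now let $d\ge1$ and $m\ge1$ be arbitrary integers. Let $r$ be the radius of the ball of volume $h^{-d}$ in $\mathbb R^d$, and put
$$\theta=\frac{2m}d,\qquad\Delta=L(2\pi r)^{-2m},\qquad c=\frac{\theta^2}{(\theta+1)(\theta+2)} .$$
For $d=1$ we have $\Delta=L(h/\pi)^{2m}$. Section 5 recalls that linear measurements asymptotically achieve the risk $(\theta/(\theta+1))^\theta\Delta$.

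Consider the equation
$$c\,\frac{1-\xi^{1+2/\theta}}{1-\xi}=2(1-\xi),\qquad0<\xi<1.\tag{10}$$
Its left side increases from $c$ to $\theta/(\theta+1)<1$, and its right side decreases from $2$ to $0$. So it has a unique root $\xi$, and $\xi>1/2$. Put
$$\kappa(\theta)=\frac{\big(2(1-\xi)\big)^\theta}{\xi}.$$

**Theorem 3.** *Every method satisfies*
$$\sup_{f\in\mathcal F_m(L)}\rho(f,\tilde f)\ge\kappa(\theta)\Delta .$$
*Moreover,*
$$\kappa(\theta)>\Big(\frac\theta{\theta+1}\Big)^\theta\quad\text{for all }\theta>0,\qquad\lim_{\theta\to\infty}\kappa(\theta)=\frac8{e^3}.$$

For large $\theta$, point values thus lose at least a factor tending to $8/e^2\approx1.08$ against linear measurements. For $d=m=1$ we have $\kappa(2)=16/35$, and Theorem 2 is stronger.

The proof rests on the fact that point values cannot favor low frequencies too strongly. Take $h=1$ and let $B_v$ be the centered ball of volume $v$. For a bounded set $A$, write $p_A$ for $p_F$ with $F=\mathbf 1_A$, and put $\nu(V)=\int p_{B_V}\,d\omega$. This is an integral of ranks, so $\nu$ is nondecreasing and $\nu\le1$.

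**Lemma 4.** *For $0<v\le V$, we have $\int_{B_v}p_{B_V}\,d\omega\le\sqrt{v/V}\,\nu(V)$.*

Moving a window to bound the Christoffel function of exponential sums is an idea of Borwein and Erdélyi [10]; see also [11]. Here we need an integrated form of it.

*Proof.* For $\omega\in A$,
$$p_A(\omega)=\sup_g\frac{|g(\omega)|^2}{\sum_{\eta\in(\omega+T^{-1}\mathbb Z^d)\cap A}|g(\eta)|^2},$$
where $g$ runs over linear combinations of the functions $e_{X_k}$. Hence $p_A(\omega)$ decreases as $A$ grows. Also $p_{A+s}(\omega+s)=p_A(\omega)$, because the span of these functions is translation invariant.

Let $t$ and $a$ be the radii of $B_v$ and $B_V$. Let $A$ be the centered ball of radius $b=(a+t)/2$. For $z\in A$, put $\omega=tz/b$. Then $|\omega-z|\le b-t=a-b$, so $A+\omega-z\subset B_V$. Therefore
$$p_{B_V}(tz/b)\le p_A(z).$$
Integrating over $z\in A$ gives $(b/t)^d\int_{B_v}p_{B_V}\le\nu(V)$. Finally, $b\ge\sqrt{at}$. ∎

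*Proof of Theorem 3.* We regard radial functions of $\omega$ as functions of the volume $v$ of the ball of radius $|\omega|$. Put
$$W=\frac1{2(1-\xi)},\qquad y(v)=\Big(\frac vW\Big)^{\theta/2},$$
and, for $v<W$,
$$F=\min\Big\{1,\frac{\xi(1-y)}{(1-\xi)y}\Big\},\qquad\varphi=\min\Big\{1,\frac{1-y}{1-\xi}\Big\}.$$
Set $F=0$ for $v\ge W$. On $[0,W)$ the function $H=1/F$ is nondecreasing, $H\ge1$, and
$$1/\varphi=1+\xi(H-1).\tag{11}$$

On each coset, let $\Pi_V$ be the orthogonal projection onto the vectors that are supported in $B_V$ and orthogonal to $\mathcal V$. These projections increase with $V$, and their diagonal on $B_V$ is $1-p_{B_V}$. For $s\in(0,1)$, define $V(s)$ by $\varphi(V(s))=s$, and put
$$B=\int_0^1\Pi_{V(s)}\,ds,\qquad\text{so that}\qquad B^2=\int_0^12s\,\Pi_{V(s)}\,ds .$$
By (3),
$$\rho(F,X)\ge2\int_0^1\Big[V-\nu(V)-s\int_{B_V}H\,(1-p_{B_V})\,d\omega\Big]_{V=V(s)}ds.\tag{12}$$

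Fix $s$, and write $V=V(s)$ and $\nu=\nu(V)$. We have $1-\sqrt{v/V}\ge(V-v)/(2W)$, so Lemma 4 gives
$$\int_{B_V\setminus B_v}(1-p_{B_V})\,d\omega\le(V-v)\Big(1-\frac\nu{2W}\Big).$$
Integrate this against $dH(v)$, and put $J=\int_0^V(H-1)\,dv$. The bracket in (12) is then at least
$$(1-s)(V-\nu)-s\Big(1-\frac\nu{2W}\Big)J .$$

This expression is nonincreasing in $\nu$. Indeed, (11) gives $1-s=s\xi(H(V)-1)$, while $J\le W(H(V)-1)$ and $\xi>1/2$. We may therefore replace $\nu$ by $1$. Since $1-1/(2W)=\xi$, the bracket is at least
$$\int_0^{V(s)}\Big(1-\frac s{\varphi(v)}\Big)dv-(1-s).$$
Substituting in (12) and changing the order of integration, we obtain
$$\rho(F,X)\ge\int_0^W\varphi\,dv-1.\tag{13}$$

Let $v_0=W\xi^{2/\theta}$ be the point where $y=\xi$. Direct integration and (10) give
$$\begin{aligned}
\int_0^W\Big(\varphi-\frac{y^2}\xi F\Big)dv
&=\int_0^{v_0}\Big(1-\frac{y^2}\xi\Big)dv+\int_{v_0}^W\frac{(1-y)^2}{1-\xi}\,dv\\
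&=\frac{c\,(W-\xi v_0)}{1-\xi}=1 .
\end{aligned}$$
Since $y^2/\xi=\kappa(\theta)(|\omega|/r)^{2m}$, the bound (13) becomes
$$\rho(F,X)\ge\kappa(\theta)(2\pi r)^{-2m}\int|2\pi\omega|^{2m}F\,d\omega .$$
Multiplying $F$ by a suitable constant proves the lower bound.

For the remaining claims, write $\xi=e^{-2z}$. Then (10) gives
$$\kappa(\theta)^{1/\theta}=c\,\frac{\sinh\big((1+2/\theta)z\big)}{\sinh z}>c\Big(1+\frac2\theta\Big)=\frac\theta{\theta+1}.$$
As $\theta\to\infty$, we have $\xi\to1/2$ and $\theta\log c\to-3$. Hence
$$\log\kappa(\theta)=-3+2z\coth z+o(1)\to-3+3\log2 .\qquad∎$$

## 5. Minimax Functional Interpolation

We now pass from random fields to fixed functions. Let
$$\mathcal W_m^T(L)=\Big\{f\in C^m(Q):\ \int_Q\sum_{|\alpha|=m}\frac{m!}{\alpha!}(\partial^\alpha f)^2\,dx\le LT^d\Big\},$$
and put
$$C_T=\Delta^{-1}\inf_{\tilde f}\ \sup_{f\in\mathcal W_m^T(L)}\rho(f,\tilde f),$$
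where the infimum is over all methods. For $d=1$, let $C_T^{\rm sep}$ be the same quantity for methods whose designs are always separated. Let $C_T^{\rm lin}$ be the same quantity when $n$ randomly chosen linear functionals of $f$ are observed instead of point values.

**Theorem 4.** *Let $T\to\infty$ through multiples of $h$.*

1. *If $d=m=1$, then $\lim C_T^{\rm sep}=1/2$ and*
$$0.475\le\liminf C_T\le\limsup C_T\le1/2 .$$
2. *For all integers $d,m\ge1$,*
$$\liminf C_T\ge\kappa(\theta)>\Big(\frac\theta{\theta+1}\Big)^\theta\ge\limsup C_T^{\rm lin}.$$

*Proof.* *Upper bounds.* The shifted grid is separated, so the upper bounds in part 1 follow from (1), which was proved in [1].

The bound on $C_T^{\rm lin}$ is the construction of [4, 5]. Let $\lambda_k$ be the eigenvalues, relative to $L_2(Q)$, of the quadratic form defining the class. By Weyl's law, $\lambda_k\sim(2\pi r)^{2m}(k/n)^\theta$ as $k\to\infty$. Choose $\Lambda$ so that
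$$\sum_k(1-\lambda_k/\Lambda)_+=n .$$
Draw a random set of $n$ indices that contains $k$ with probability $(1-\lambda_k/\Lambda)_+$, and observe the corresponding coefficients of $f$. The truncated eigenfunction expansion has risk at most $L/\Lambda$. Weyl's law gives $L/\Lambda\to(\theta/(\theta+1))^\theta\Delta$.

*Lower bounds.* We use a Gaussian prior, as in Pinsker's argument [2]. Take the density $F$ from the proof of Theorem 1, 2 or 3, normalized so that $\int|2\pi\omega|^{2m}F\,d\omega=(1-\varepsilon)L$. The corresponding field has smooth paths.

Write $\|g\|^2=T^{-d}\int_Qg^2$, and fix $M^2>\int F$. Since $F$ is bounded and has bounded support, the averages over $Q$ of $f^2$ and of $(\partial^\alpha f)^2$ have variances $O(T^{-d})$. Hence the event
$$\mathcal A=\{f\in\mathcal W_m^T(L),\ \|f\|\le M\}$$
has probability tending to one.

Given a method, project its estimate onto the ball $\|g\|\le M$. On $\mathcal A$ this does not increase the loss. The complement of $\mathcal A$ contributes at most
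$$2\,\mathbf E\big[(\|f\|^2+M^2)\mathbf 1_{\mathcal A^c}\big]=o(1),$$
uniformly over methods, because $\mathbf E\|f\|^4\le3(\int F)^2$.

So the largest risk of the original method over $\mathcal W_m^T(L)$ is at least the Bayes risk of the projected method, minus $o(1)$. Apply the bounds proved in Sections 3 and 4, and let $\varepsilon\to0$.

It remains to remove the divisibility condition of Theorem 2. For $d=m=1$, rescaling to $[0,1]$ shows that $C_T/n^2$ depends only on $n$ and is nonincreasing in $n$. The lower limit along multiples of $3$ therefore equals the full lower limit. ∎

By the proofs of Theorems 1 and 4, the equality $\lim C_T=1/2$ for $d=m=1$ would follow if Lemma 2 held for every finite set of points. We expect that it does, but have not proved it.
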